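# Fenchel–Rockafellar duality in order complete vector lattices by means of a maximal cone

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Zowe [9] carried Fenchel's duality theorem over to operators with values in an order complete vector lattice. Zălinescu [7] did the same for the perturbation scheme of Rockafellar [4], allowing nonconvex operators. His main result, [7, Theorem 2.3], says that if an intrinsic core condition holds and the convexified problem has a value, then the dual problem attains that value. His proof constructs a marginal operator, shows that it is defined and convex, applies the subdifferentiability theorem of Zowe [10], and returns to the dual problem through conjugate sets. The Hahn–Banach argument lies inside the quoted theorem of Zowe.

This note proves the whole of [7, Theorem 2.3] from Zorn's lemma alone. We enlarge the cone generated by the problem to a maximal cone $M$ having two elementary properties. The subspace $M\cap(-M)$ is then the graph of a solution of the dual problem. No marginal operator, sublinear operator or partially defined linear operator is constructed, and no extension or separation theorem is quoted. The complete proof consists of Lemma 1.1, Theorem 1.1 and Theorem 2.1. Section 3 derives Zowe's theorem and the Fenchel form of the duality.

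The statements are known. In particular, Theorem 1.1 is a variant of [7, Theorem 2.1] and belongs to the Hahn–Banach theorems for convex multifunctions treated in [8]. The proof also has classical ingredients. The choice of an element between two sets, in (1.2), comes from the one-dimensional step of Helly, Hahn and Banach, used for vector lattices by Kantorovich [1]. Kelley and Namioka [2, 3.4] prove the scalar Hahn–Banach theorem with cones. The idea that an extremal object must be linear is that of the proof by minimal sublinear functionals; see König [3] and Simons [5]. The contribution here is the argument of Lemma 1.1, which carries out this idea on cones in the product space and reads the operator off $M\cap(-M)$. Remark 2.1 lists the steps saved.

## 1. Preliminaries

All vector spaces are real. The letter $Z$ stands for an order complete vector lattice. Thus nonempty subsets of $Z$ that are bounded below (above) have an infimum (supremum). For $w\in Z$ and $B\subset Z$, the notation $w\le B$ means that $w\le b$ for all $b\in B$. We write $L(Y,Z)$ for the space of linear operators, $\operatorname{co}$ for the convex hull, and $P_Y$, $P_{Y\times Z}$ for coordinate projections. For $A\subset Y\times Z$ put
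$$A(y)=\{z:(y,z)\in A\}.$$

A *convex cone* is a set that contains $0$ and is closed under addition and under multiplication by $\mathbb R_+=[0,\infty)$. A point $b$ of a convex set $B$ lies in the *intrinsic core* ${}^iB$ if, for each $y$ in the affine hull of $B$, we have $b+t(y-b)\in B$ for small $t>0$. So if $0\in{}^iB$, then $\mathbb R_+B$ equals the affine hull of $B$ and is a linear subspace.

Let $f:D(f)\subset X\to Z$ have nonempty domain, and let $\operatorname{epi}f=\{(x,z):x\in D(f),\ f(x)\le z\}$. As in [7], set
$$f^c(T)=\sup\{Tx-f(x):x\in D(f)\},\qquad \operatorname{co}f(x)=\inf\{z:(x,z)\in\operatorname{co}(\operatorname{epi}f)\}.$$
The domain $D(f^c)$ consists of the $T\in L(X,Z)$ for which the supremum exists. We say that $\operatorname{co}f$ *exists* if the infimum exists for all $x\in\operatorname{co}D(f)$. For $x_0\in D(f)$, the set $\partial f(x_0)$ consists of the $T\in L(X,Z)$ with $Tx-Tx_0\le f(x)-f(x_0)$ on $D(f)$. We have
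$$T\in\partial f(x_0)\iff T\in D(f^c)\ \text{ and }\ f(x_0)+f^c(T)=Tx_0,\tag{1.1}$$
since both sides say that $Tx-f(x)$ takes its greatest value at $x_0$.

**Definition 1.1.** A convex cone $K\subset Y\times Z$ is *admissible* if

(a) $P_YK$ is a linear subspace of $Y$;

(b) $0\le K(0)$.

**Lemma 1.1.** *For every admissible cone $K$ there is $T\in L(Y,Z)$ such that $Ty\le z$ for all $(y,z)\in K$.*

*Proof.* The union of a nonempty chain of admissible cones is admissible. By Zorn's lemma, $K$ lies in a maximal admissible cone $M$.

Fix $y\in Y$. There is $w\in Z$ with
$$w\le M(y),\qquad -w\le M(-y).\tag{1.2}$$
Indeed, by (a) the two sets are both empty or both nonempty. In the first case take $w=0$. In the second, the inclusion $M(y)+M(-y)\subset M(0)$ and (b) show that every element of $-M(-y)$ is a lower bound of $M(y)$, so take $w=\inf M(y)$.

The convex cone $M+\mathbb R(y,w)$ is admissible. Its projection is the subspace $P_YM+\mathbb Ry$. Its points with first coordinate $0$ have the form $(ty,z)-t(y,w)$ with $t\in\mathbb R$ and $(ty,z)\in M$, so we need $tw\le z$. For $t=0$ this is (b). For $t\ne0$ it is (1.2), because $z/|t|$ lies in $M(y)$ if $t>0$ and in $M(-y)$ if $t<0$.

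By maximality, $\mathbb R(y,w)\subset M$. Hence the linear subspace $G=M\cap(-M)$ contains a point $(y,w)$ over every $y\in Y$. It contains only one, since $(0,z)\in G$ gives $\pm z\ge0$ by (b). So $G$ is the graph of a linear operator $T:Y\to Z$, and $Ty=w\le M(y)$ for every $y$. As $K\subset M$, the lemma follows. ∎

**Theorem 1.1.** *Let $A\subset Y\times Z$ be convex, with $0\in{}^i(P_YA)$, and let $v\in Z$ satisfy $v\le A(0)$. Then there is $T\in L(Y,Z)$ such that*
$$v+Ty\le z\quad\text{for all }(y,z)\in A.$$

*Proof.* The set $K=\{t(y,z-v):t\ge0,\ (y,z)\in A\}$ is a convex cone, and $P_YK=\mathbb R_+P_YA$ is a subspace. If a point $t(y,z-v)$ of $K$ has $ty=0$, then $t=0$ or $y=0$, and in both cases $t(z-v)\ge0$. So $K$ is admissible, and Lemma 1.1 gives $T$. ∎

## 2. Duality Theory

Let $\Phi:D(\Phi)\subset X\times Y\to Z$ be any operator, convex or not. Its primal and dual problems are
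$$(\mathcal P)\qquad\inf\{\Phi(x,0):(x,0)\in D(\Phi)\},$$
$$(\mathcal D)\qquad\sup\{-\Phi^c(0,U):(0,U)\in D(\Phi^c)\}.$$
Here $U\in L(Y,Z)$, and $(0,U)$ is the operator $(x,y)\mapsto Uy$.

**Theorem 2.1** ([7, Theorem 2.3]). *Assume that $0\in{}^i(\operatorname{co}P_YD(\Phi))$ and that*
$$v=\inf\{z:(x,0,z)\in\operatorname{co}(\operatorname{epi}\Phi)\text{ for some }x\in X\}$$
*exists. Then $\operatorname{co}\Phi$ exists, and*
$$\inf\{\operatorname{co}\Phi(x,0):(x,0)\in\operatorname{co}D(\Phi)\}=v=\max\{-\Phi^c(0,U):(0,U)\in D(\Phi^c)\}.\tag{2.1}$$
*Further, for $(x_0,0)\in D(\Phi)$ the following are equivalent:*

(i) *$x_0$ solves $(\mathcal P)$ and $\inf\mathcal P=\max\mathcal D$;*

(ii) *$\Phi(x_0,0)+\Phi^c(0,U)=0$ for some $U$ with $(0,U)\in D(\Phi^c)$;*

(iii) *$(0,U)\in\partial\Phi(x_0,0)$ for some $U\in L(Y,Z)$.*

*Proof.* Put $E=\operatorname{co}(\operatorname{epi}\Phi)$. Linear maps commute with convex hulls, so $E$ projects onto $\operatorname{co}D(\Phi)$ in $X\times Y$ and onto $\operatorname{co}P_YD(\Phi)$ in $Y$. Theorem 1.1, applied to $A=P_{Y\times Z}E$, gives $T\in L(Y,Z)$ with
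$$v+Ty\le z\quad\text{for all }(x,y,z)\in E.\tag{2.2}$$

For $(x,y)\in\operatorname{co}D(\Phi)$, the set $\{z:(x,y,z)\in E\}$ is therefore nonempty and bounded below. So $\operatorname{co}\Phi$ exists. The values $\operatorname{co}\Phi(x,0)$ have the same common lower bounds as the set defining $v$, which gives the first equality in (2.1).

If $(0,U)\in D(\Phi^c)$, the affine inequality $Uy-\Phi^c(0,U)\le z$ holds on $\operatorname{epi}\Phi$, hence on $E$. Taking $y=0$ and using the definition of $v$, we get
$$-\Phi^c(0,U)\le v\quad\text{for }(0,U)\in D(\Phi^c),\qquad v\le\Phi(x,0)\quad\text{for }(x,0)\in D(\Phi).\tag{2.3}$$
On the other hand, (2.2) gives $Ty-\Phi(x,y)\le-v$ on $D(\Phi)$. Thus $\Phi^c(0,T)$ exists and $-\Phi^c(0,T)\ge v$. This proves the second equality in (2.1), the maximum being attained at $T$.

By (2.3) and $-\Phi^c(0,T)=v$, each of (i) and (ii) is equivalent to $\Phi(x_0,0)=v$. Finally, (ii) and (iii) are equivalent by (1.1). ∎

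**Remark 2.1.** For $X=\{0\}$ and $\Phi$ sublinear on $Y$, Theorem 2.1 yields a linear minorant of $\Phi$. This is the basic form of the Hahn–Banach–Kantorovich theorem, so a comparison of proofs has to count the proof of that theorem as well.

The shortest earlier route known to us uses an auxiliary sublinear operator, as Simons [5], [6] does in the scalar case. One shows that $p(y)=\inf K(y)$ exists and is sublinear on the subspace $P_YK$, finds a linear minorant of $p$ there, and extends it to $Y$. The minorant is usually obtained in one of two ways.

- *Extension from subspaces.* One orders the dominated partial linear operators and glues them along chains. One then derives the one-step estimate, and checks that the extended operator is well defined, linear and dominated. These steps remain if one extends directly under $K$ without introducing $p$.
- *Minimal sublinear operators.* One checks that the infimum of a chain exists and is sublinear. To show that a minimal $q$ is linear, one introduces a further operator, such as $u\mapsto\inf_{t\ge0}\,(q(u+ty)-tq(y))$, and checks existence and sublinearity once more.

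Lemma 1.1 replaces both the passage through $p$ and the construction of its minorant. The chain step is a union of sets, the estimate is the inclusion $M(y)+M(-y)\subset M(0)$, and $T$ is linear because $M\cap(-M)$ is a subspace. Directions outside $P_YK$ are covered by the same argument, so no final extension is needed.

**Remark 2.2.** The lattice operations were not used. The proofs hold in every ordered vector space $Z$ (with antisymmetric order) in which nonempty sets that are bounded below have an infimum.

## 3. Applications

The result quoted without proof as [7, Theorem 1.3] is now a consequence.

**Theorem 3.1** (Zowe [10]). *If $f:D(f)\subset X\to Z$ is convex and $x_0\in{}^iD(f)$, then $\partial f(x_0)\ne\emptyset$.*

*Proof.* Apply Theorem 1.1 to $A=\operatorname{epi}f-(x_0,0)$ and $v=f(x_0)$. ∎

The Fenchel form of the duality also follows directly from Theorem 1.1.

**Theorem 3.2** ([7, Theorem 2.5]). *Consider operators $f:D(f)\subset X\to Z$, $g:D(g)\subset Y\to Z$ and $S\in L(X,Y)$. Put $E_f=\operatorname{co}(\operatorname{epi}f)$ and $E_g=\operatorname{co}(\operatorname{epi}g)$. Assume that $0\in{}^i(S(\operatorname{co}D(f))-\operatorname{co}D(g))$ and that*
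$$v=\inf\{z_1+z_2:(x,z_1)\in E_f,\ (Sx,z_2)\in E_g\text{ for some }x\in X\}$$
*exists. Then $\operatorname{co}f$ and $\operatorname{co}g$ exist, and*
$$\inf_x\{\operatorname{co}f(x)+\operatorname{co}g(Sx)\}=v=\max_U\{-f^c(US)-g^c(-U)\},$$
*where $x\in X$ and $U\in L(Y,Z)$ range over the elements for which the terms are defined. A point $x_0\in D(f)\cap S^{-1}(D(g))$ minimizes $f+g\circ S$ with value $v$ if and only if $US\in\partial f(x_0)$ and $-U\in\partial g(Sx_0)$ for some $U\in L(Y,Z)$.*

*Proof.* Apply Theorem 1.1 to the convex set
$$A=\{(Sx-y,\,z_1+z_2):(x,z_1)\in E_f,\ (y,z_2)\in E_g\}.$$
We obtain $T\in L(Y,Z)$ with
$$(TSx-z_1)+(-Ty-z_2)\le-v\quad\text{on }E_f\times E_g.$$
Fixing either bracket shows that the other is bounded above. Hence $\operatorname{co}f$, $\operatorname{co}g$, $f^c(TS)$ and $g^c(-T)$ exist. Taking the two suprema in turn gives $-f^c(TS)-g^c(-T)\ge v$.

For any $U$ in the dual problem, we have $USx-f^c(US)\le z_1$ on $E_f$ and $-Uy-g^c(-U)\le z_2$ on $E_g$. Adding these with $y=Sx$ gives $-f^c(US)-g^c(-U)\le v$. This proves the second equality. The first follows by taking the infimum that defines $v$ first over $z_1,z_2$ and then over $x$.

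Since $v$ is a lower bound of $f+g\circ S$ and is the dual maximum, $x_0$ is a minimizer with value $v$ exactly when, for some $U$ in the dual problem,
$$[f(x_0)+f^c(US)-USx_0]+[g(Sx_0)+g^c(-U)+USx_0]=0.$$
Both brackets are $\ge0$, so this holds exactly when both vanish. Now apply (1.1). ∎
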